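# Polar Express Without Equioscillation: A Short Proof That Greedy Composition Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

`Polar Express` approximates the polar factor of a matrix by composing odd polynomials that are chosen one at a time. Amsel, Persson, Musco and Gower showed that this greedy choice is globally optimal, and that the error of each step can be read off at the left endpoint of its interval. Their proof uses Chebyshev's equioscillation theorem and a count of stationary points. We give a short, self-contained proof of the whole theorem that needs neither. Optimality follows from an inclusion between intervals. The endpoint formula follows from one integral identity: if it failed, averaging the best polynomial over its dilations would produce a better one.

## 1 Introduction

Polynomial iterations for the polar decomposition are now widely used in neural network training, where the `Muon` optimizer calls one at every step (Jordan et al., 2024). Only a few iterations are affordable, so the choice of polynomials matters. Amsel et al. (2026, Theorem 3.1) identify the best choice in the worst case. We show that their theorem needs only elementary calculus.

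### 1.1 The Polar Express Method

If $M=U\Sigma V^{\mathsf T}$ is a rank-reduced singular value decomposition, then $\operatorname{polar}(M)=UV^{\mathsf T}$. For an odd polynomial $p$, the matrix $p(M):=Up(\Sigma)V^{\mathsf T}$ can be formed from matrix products and linear combinations. `Polar Express` starts with an interval containing the singular values and applies the odd polynomial of prescribed degree that is closest to $1$ there. It then repeats the process on the image interval.

### 1.2 Proving Optimality

The theorem has two parts.

**Global optimality.** No other composition of the same length and degrees has smaller error. Amsel et al. prove this by an induction that compares the ratios of the endpoints of image intervals. An earlier version is due to Lee et al. (2021).

**The endpoint formula.** Each greedy polynomial takes its minimum at the left endpoint, so one evaluation determines the next interval. This is the part that appears to require approximation theory. Amsel et al. verify the Haar condition, invoke the equioscillation theorem, locate every positive stationary point by counting, and then determine the sign of the first extremum. Grishina et al. (2025) also obtain the formula from equioscillation. Appendix A discusses these and later works.

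### 1.3 Contributions

We prove both parts (Theorem 3.1) from two lemmas of a few lines each.

The main new step is Lemma B.2, which obtains the endpoint formula from an explicit competing polynomial. It replaces the Haar condition, the equioscillation theorem, the count and the sign analysis. We know of no earlier proof of the formula that avoids the alternation points.

The induction keeps the scale invariance used by Amsel et al., and we claim no novelty for that idea. We express it as an inclusion of sets (Lemma B.1). In this form it also identifies the image intervals, and it covers competitors that vanish or become negative.

**Notation.** For odd $d\ge1$, let $\mathbb P_d^{\rm odd}$ be the real span of $x,x^3,\dots,x^d$. For a compact interval $I$, write $\|f\|_I=\max_{x\in I}|f(x)|$, and call $\|1-f\|_I$ the *error* of $f$ on $I$. A *minimizer on $I$* is an element of $\mathbb P_d^{\rm odd}$ of least error. One exists because the space is finite-dimensional. A *multiple* of $I$ is a set $cI=\{cx:x\in I\}$, where $c$ is any real number, possibly zero or negative.

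## 2 Minimax Approximation by Compositions

Fix $0<\ell\le u$, an odd degree $d$ and a number of steps $T\ge 1$. If $f$ is an odd polynomial and $\sigma_i$ are the singular values of $M$, all in $[\ell,u]$, then

$$
\|\operatorname{polar}(M)-f(M)\|_2=\max_i|1-f(\sigma_i)|\le\|1-f\|_{[\ell,u]}. \tag{1}
$$

Equality holds when some $\sigma_i$ maximizes $|1-f|$ on $[\ell,u]$. The best worst-case method with $T$ steps is therefore given by the scalar problem

$$
\min_{g_1,\dots,g_T\in\mathbb P_d^{\rm odd}}\ \|1-g_T\circ\cdots\circ g_1\|_{[\ell,u]}. \tag{2}
$$

## 3 Optimality of Polar Express

### 3.1 The greedy theorem

The following is Theorem 3.1 of Amsel et al. (2026). Appendix B contains our complete proof.

> **Theorem 3.1.** Start from $I_1=[\ell_1,u_1]=[\ell,u]$. For $t=1,\dots,T$, let $p_t$ be any minimizer on $I_t$, and put
> $$\ell_{t+1}=\min_{I_t}p_t,\qquad u_{t+1}=\max_{I_t}p_t,\qquad I_{t+1}=[\ell_{t+1},u_{t+1}].$$
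> Then $p^\star=p_T\circ\cdots\circ p_1$ solves (2), with
> $$\|1-p^\star\|_{I_1}=\min_{g_1,\dots,g_T\in\mathbb P_d^{\rm odd}}\|1-g_T\circ\cdots\circ g_1\|_{I_1}=1-\ell_{T+1}. \tag{3}$$
> At every step,
> $$\ell_{t+1}=p_t(\ell_t),\qquad u_{t+1}=2-\ell_{t+1},\qquad \|1-p_t\|_{I_t}=1-\ell_{t+1}. \tag{4}$$

Since we allow any choice of minimizers, the proof does not need them to be unique. They are unique when $\ell<u$, and Appendix D recovers this classical fact from the endpoint formula.

> **Remark 3.2** (Which polynomials are allowed?). The proof never uses oddness or the dimension of $\mathbb P_d^{\rm odd}$. It works when step $t$ draws from the span of any nonempty finite set of monomials $x^k$ with $k\ge1$, and this set may depend on $t$. The only change is to use $(x/u)^k$ in place of $x/u$ at the start of Appendix B. In particular, the degrees may vary, as in Remark 3.2 of Amsel et al.

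For completeness, Appendix C derives the convergence rate of Amsel et al. (2026, Theorem 3.3). It follows their comparison with Newton–Schulz.

> **Theorem 3.3.** Take $u=1$ and $d=2q+1$. If the singular values of $M$ lie in $[\ell,1]$, then
> $$\|\operatorname{polar}(M)-p^\star(M)\|_2\le(1-\ell^2)^{(q+1)^T}.$$

### 3.2 Rescaling and averaging

Each part of Theorem 3.1 comes from an operation that preserves $\mathbb P_d^{\rm odd}$.

The first is rescaling. A competitor divided by the midpoint of its image is still a competitor, so its image must contain a multiple of the greedy image. The next polynomial can absorb this multiple into its argument. The inclusion therefore persists through all $T$ steps.

The second is averaging over dilations:

$$
r_s(x)=\int_0^1p(\lambda x)\,s\lambda^{s-1}\,d\lambda,\qquad s>0.
$$

For $x\ge\ell$, the number $r_s(x)$ is an average of $r_s(\ell)$, with weight $(\ell/x)^s$, and of the values of $p$ on $[\ell,x]$. So if $r_s$ lies strictly inside the error band of $p$ at the single point $\ell$, it does so on all of $[\ell,u]$. As $s$ varies, $r_s(\ell)$ travels from $0$ to $p(\ell)$. For a minimizer it can never enter the interior of the band, so $p(\ell)$ must be the bottom of the band.

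## A Related Work

**Greedy compositions.** Chen and Chow (2014) adapt a cubic iteration to the current interval, and Nakatsukasa and Freund (2016) do so for rational iterations. Lee et al. (2021) prove that compositions of minimax polynomials are optimal in the setting of homomorphic encryption. Kang et al. (2025, Theorem 1) deduce the optimality part of Theorem 3.1 from Theorem 2 of Lee et al. and the uniqueness of each minimizer.

**Scale invariance.** The closest argument to our induction is in Appendix C of Amsel et al. (2026). It shows that a competing image $[a,b]$ satisfies $a/b\le\ell_T/u_T$, and then rescales the last polynomial. That comparison tacitly takes $b>0$, a harmless restriction that the inclusion in Lemma B.1 does not need. Du and Su (2026, Theorem A.4) extend greedy optimality to polynomial circuits, and they too observe that only endpoint ratios matter. Their design problem treats each lower bound as a variable to be maximized, rather than giving it by an endpoint formula.

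**Equioscillation.** The endpoint formula appears in Lemma C.2 of Amsel et al. and Proposition 3.2 of Grishina et al. (2025), both based on Chebyshev's theorem. Shumaylov et al. (2026, Appendix E) count extremal points to prove a rational analogue of Theorem 3.1. Topollai and Choromanska (2026) apply Theorem 3.1 and identify the image intervals by equioscillation. The full alternation pattern remains useful for computing the polynomials by the Remez algorithm. It is not part of Theorem 3.1, and we do not derive it.

**Averaging operators.** The map $p\mapsto r_s$ is classical. For $s=1$ it is Hardy's averaging operator (Hardy et al., 1934, Chapter 9), and up to normalization it is the integral operator of Bernardi (1969). The estimate in Lemma B.2 is the usual integrating-factor bound for the equation $r+xr'/s=p$. Our contribution is its use, with $s$ chosen by continuity, to prove the endpoint formula.

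## B Proof of Theorem 3.1

We first treat a single step. In both lemmas, $I=[\ell,u]$ is any interval with $0<\ell\le u$, the polynomial $p$ is a minimizer on $I$, and

$$
E=\|1-p\|_I,\qquad J=[1-E,\,1+E].
$$

The polynomial $x/u$ has error $1-\ell/u$, so $E<1$ and $J\subset(0,\infty)$.

> **Lemma B.1.** For every $g\in\mathbb P_d^{\rm odd}$, the image $g(I)$ contains a multiple of $J$. Moreover, $p(I)=J$.

*Proof.* Write the interval $g(I)$ as $[c-h,c+h]$. Then $h\ge|c|E$. This is clear if $c=0$, and otherwise it holds because $g/c$ has error $h/|c|$. Hence

$$g(I)\supseteq[c-|c|E,\ c+|c|E]=cJ.$$

For $g=p$ we get $cJ\subseteq p(I)\subseteq J$. Thus $c(1-E)\ge1-E$ and $c(1+E)\le1+E$, so $c=1$. $\square$

> **Lemma B.2.** $p(\ell)=1-E$.

*Proof.* Suppose not, so that $1-E<p(\ell)\le1+E$. Write $p(x)=\sum_{k\ge1}a_kx^k$, and for $s>0$ set

$$
r_s(x)=\sum_{k\ge1}\frac{s}{s+k}\,a_kx^k\ \in\ \mathbb P_d^{\rm odd}.
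$$

The value $r_s(\ell)$ is continuous in $s$. It tends to $0$ as $s\to0$ and to $p(\ell)$ as $s\to\infty$. We can therefore fix $s$ with $1-E<r_s(\ell)<p(\ell)$, and then $|1-r_s(\ell)|<E$.

Differentiating term by term gives $\big(x^s(1-r_s(x))\big)'=sx^{s-1}(1-p(x))$. So for every $x\in I$,

$$
\begin{aligned}
x^s\,|1-r_s(x)|&=\Big|\,\ell^s\big(1-r_s(\ell)\big)+\int_\ell^x sy^{s-1}\big(1-p(y)\big)\,dy\,\Big|\\
&<\ell^sE+(x^s-\ell^s)E=x^sE.
\end{aligned}
$$

Thus $\|1-r_s\|_I<E$, which contradicts the minimality of $p$. $\square$

*Proof of Theorem 3.1.* Let $E_t=\|1-p_t\|_{I_t}$. Applying the two lemmas for $t=1,\dots,T$ in turn gives

$$
I_{t+1}=p_t(I_t)=[1-E_t,\,1+E_t]\subset(0,\infty),\qquad p_t(\ell_t)=1-E_t .
$$

This proves (4). It also shows that $p^\star(I_1)=I_{T+1}$, so $p^\star$ has error $E_T=1-\ell_{T+1}$.

Now take any $g_1,\dots,g_T\in\mathbb P_d^{\rm odd}$. If a set contains a multiple $cI_t$, then its image under $g_t$ contains a multiple of $I_{t+1}$, by Lemma B.1 applied to $x\mapsto g_t(cx)$ on $I_t$. Starting from $I_1$, we conclude that $(g_T\circ\cdots\circ g_1)(I_1)$ contains $cI_{T+1}$ for some real $c$.

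If $c\le1$, the composition takes the value $c(1-E_T)\le1-E_T$. If $c\ge1$, it takes the value $c(1+E_T)\ge1+E_T$. Either way its error is at least $E_T$, which proves (3). $\square$

## C Proof of Theorem 3.3

We compare $p^\star$ with the Newton–Schulz iteration, whose error bound (Kenney and Laub, 1991) we rederive.

*Proof.* Let $h$ be the degree-$q$ Taylor polynomial of $(1-z)^{-1/2}$ at $0$. The Taylor series has positive coefficients, and $h^2$ agrees with $(1-z)^{-1}$ through degree $q$. Hence

$$
1+z+\dots+z^q\le h(z)^2\le(1-z)^{-1}\qquad(0\le z<1).
$$

Put $N(x)=xh(1-x^2)\in\mathbb P_d^{\rm odd}$. For $x\in(0,1]$, take $z=1-x^2$ and multiply by $1-z$ to obtain

$$0\le1-N(x)^2\le(1-x^2)^{q+1}.$$

Since $N(x)>0$, the map $N$ sends $(0,1]$ into itself. Its $T$-fold iterate $f$ therefore satisfies $0\le1-f\le1-f^2\le(1-\ell^2)^{(q+1)^T}$ on $[\ell,1]$. By (3), the error of $p^\star$ is at most that of $f$, and (1) finishes the proof. $\square$

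## D Proof of Uniqueness of the Greedy Polynomials

Nothing above depends on this section. It justifies writing each $p_t$ as an $\arg\min$, as Amsel et al. do.

> **Lemma D.1.** If $0<\ell<u$, then the least error $E$ on $I=[\ell,u]$ is positive, and the minimizer is unique.

*Proof.* An odd polynomial cannot equal $1$ on all of $I$, so $E>0$. Write two distinct minimizers as $m\pm w$ with $m,w\in\mathbb P_d^{\rm odd}$ and $w\ne0$. Then $|1-m|+|w|\le E$ on $I$. In particular $m$ is a minimizer, and $m(\ell)=1-E$ by Lemma B.2.

Factor $w=(x^2-\ell^2)^jv$ with $j\ge0$, $v\in\mathbb P_d^{\rm odd}$ and $v(\ell)\ne0$. Replacing $w$ by $-w$ if necessary, assume $v(\ell)>0$. Choose $b\in(\ell,u)$ so that $v>0$ and $m<1$ on $[\ell,b]$.

For small $\varepsilon>0$ we have $\varepsilon v\le E$ on $[\ell,b]$ and $\varepsilon|v|\le|w|$ on $[b,u]$. On both pieces, $|1-m-\varepsilon v|\le E$. So $m+\varepsilon v$ is a minimizer whose value at $\ell$ exceeds $1-E$, contradicting Lemma B.2. $\square$

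Because $E>0$, the next interval $[1-E,1+E]$ is again nondegenerate, so the lemma applies at every step.
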